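\documentclass[a4paper,11pt]{article}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\subopt}{\mathrm{subopt}}
\newcommand{\chk}{\mathrm{chk}}
\newcommand{\dec}{\mathrm{dec}}

\title{\textbf{The Computational Limit of Learning Decision Policies\\ with Instrumental Variables}}
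\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable (IV) regression allows decision policies to be learnt from offline data with \textit{hidden confounders}, and recent statistical guarantees suggest that a strong instrument is as useful as an unconfounded dataset. We show that this fails for every polynomial-time algorithm, unless $\mathrm{NP}=\mathrm{RP}$. Our setting is a randomised trial with a binary instrument, three actions and a non-compliance rate $\eta$, in which the reward is a single ReLU or logistic neuron. Without confounding, this model can be learnt efficiently. With confounding, we prove that the best suboptimality attainable in polynomial time is $\Theta(\min\{1,\sqrt{\eta\kappa}\})$, where $1+\kappa$ bounds the squared measure of ill-posedness, $\eta$ is small and $\kappa\gtrsim\eta$. In contrast, unlimited computation gives suboptimality $\tilde O(N^{-1/2})$ from $N$ samples. The lower bound holds when compliance and ill-posedness are both arbitrarily close to their ideal values, when the learner is given the exact law of the data, and when it may output any policy. It is attained by a convex programme that treats every unit as a complier.
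\end{abstract}

\section{Introduction}

Flexible reward models make it possible to learn decision policies from logged data, and \emph{instrumental variables} (IVs) make it possible to do so when the logged actions are confounded. For example, suppose that an airline tosses a coin to assign each customer a standard or a promotional fare. One in a thousand of those assigned the promotion is moved to a third fare by a sales agent, for reasons that the log does not record. The airline wishes to fit a reward model and choose the best of the three fares for each customer. The coin is about as good an instrument as one can hope for.

\citet{shao24} study such \textit{offline IV bandit} problems. They propose DML-IV, a two-stage algorithm based on double machine learning, and state a suboptimality bound of order $N^{-1/2}$, the same order as without confounding. Their analysis concentrates on errors in the first stage and takes for granted that the second-stage loss can be minimised. Behind this work lies a basic question: \emph{is learning from a good instrument as easy as learning from an experiment?}

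We address the computational side of this question. Deep networks obscure it, since they can be hard to train even without confounding. The clean test case is a single ReLU or logistic neuron, that is, a generalised linear bandit \citep{filippi}. From unconfounded data, this model can be learnt in polynomial time under every distribution of bounded features \citep{kakade}.

In this work, we show that the answer is negative, and we determine the size of the gap. Let $\eta$ be the non-compliance rate, and let $1+\kappa$ bound the square of the measure of ill-posedness, which equals $1$ for a perfect instrument. For small $\eta$ and $\kappa\gtrsim\eta$, and unless $\mathrm{NP}=\mathrm{RP}$, the best suboptimality that a polynomial-time learner can guarantee is
\[
\Theta\big(\min\{1,\sqrt{\eta\kappa}\}\big).
\]
More data do not lower this floor, and neither does exact knowledge of the nuisance functions.

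\noindent\textbf{Novel Contributions.}
\begin{itemize}
\item We prove that the offline IV bandit is NP-hard, under randomised reductions, for one well-specified neuron and an arbitrarily strong instrument (Theorem~\ref{thm:hard}). The learner is free to use any hypothesis class.
\item We give a convex algorithm that matches the lower bound up to an absolute constant (Theorem~\ref{thm:upper}). Thus, in the worst case, efficient IV methods improve on an intention-to-treat fit by at most a constant factor.
\item We construct hard linear systems with one sparse solution, such that every other real solution is dense to the extent that it is wrong (Lemma~\ref{lem:informal}). This is what makes hardness compatible with a strong instrument. The construction does not use the PCP theorem.
\end{itemize}

\subsection{Related Works}

\noindent\textbf{IV Regression.}
Non-linear IV regression has been approached with sieves \citep{newey,chenpouzo}, two-stage neural networks \citep{hartford,kim} and adversarial objectives \citep{dikkala}. \citet{shao24,shao25} and \citet{ghassami} aim to reduce the effect of first-stage errors. For non-convex classes, the rates in these works concern global or near-global optimisers. \citet{forneron} show that gradient methods solve smooth moment problems under a global rank condition on the Jacobian. The closest hardness result that we know is due to \citet{zhu}, who proves that the moment objective of IV \emph{quantile} regression is NP-hard to minimise. That result concerns one objective on arbitrary data, and does not rule out efficient estimation in a strongly identified model.

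\noindent\textbf{Hardness of Learning a Neuron.}
Fitting one neuron to arbitrary labels is NP-hard \citep{sima,goel}, and so is fitting an average of ReLUs with shared weights \citep{brutzkus}. The latter has the form of a second-stage IV loss. These reductions require the learner to output weights, and they give no control of ill-posedness. Lower bounds for learners with arbitrary output, such as that of \citet{diakonikolas}, allow adversarial labels and rest on average-case assumptions or restricted models of computation. Indeed, there are barriers to basing such bounds on NP-hardness in supervised learning \citep{applebaum}. We avoid these barriers because the causal function can encode an NP witness while the law of the data is public.

\noindent\textbf{Sparse Vectors and Codes.}
Encoding local assignments as sparse solutions of linear equations goes back to \citet{arora}, and our equations are those of \citet{sherali} without non-negativity. We borrow from \citet{bhattiprolu} the use of a real code with many Boolean points to turn rank into Hamming weight. Embedding an instance among such points follows \citet{ajtai} and \citet{micciancio}. These works separate satisfiable from unsatisfiable instances, whereas we need a robust separation between the true solution and all other solutions of the \emph{same} instance. Our random subsets of labels are in the spirit of reductions for agnostic learning \citep{feldman}.

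\noindent\textbf{Offline Bandit.}
Trials in which non-compliers take a substitute treatment are common in practice \citep{kline}. \citet{lin} show how to improve a policy locally when the instrument is too weak to identify the reward. We consider the opposite regime, in which identification is as strong as we please.

\section{Preliminaries}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $\abs{\cdot}_p$ for norms of vectors, and $\norm{\cdot}_2$ for the $L^2$ norm of a function under the law of the data. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. The \textit{link} $\sigma$ is either the ReLU $\max\{t,0\}$ or the logistic function $1/(1+e^{-t})$, and $\sigma^{-1}$ is its inverse on $(0,1)$.

\subsection{Contextual IV Setting}
We observe a \textit{context} $C$, an \textit{instrument} $Z\in\{0,1\}$, an \textit{action} $A\in\{0,1,2\}$ and an \textit{outcome}
\[
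R=h_0(C,A)+\epsilon .
\]
The noise $\epsilon$ may be correlated with $A$. We are given features $\phi(c,a)\in\R^d$ with $\abs{\phi(c,a)}_2\le1$ and a bound $B\ge1$, which define
\[
h_\theta(c,a)=\sigma(\ip{\theta}{\phi(c,a)}),\qquad \mathcal H=\{h_\theta:\abs{\theta}_2\le B\}.
\]
\begin{assumption}\label{ass:trial}
(a) $\E[\epsilon\mid C]=0$, and $Z$ is independent of $\epsilon$ given $C$; (b) in every context, $Z$ is a fair coin, $Z=0$ leads to $A=0$, and $Z=1$ leads to $A=1$ with probability $1-\eta$ and to $A=2$ with probability $\eta\in(0,1/4]$; and (c) $h_0=h_{\theta_0}\in\mathcal H$, $0\le h_0\le1$ and $\abs{R}\le2$.
\end{assumption}
This is a special case of the setting of \citet{shao24}, including their requirement of full independence between the instrument and the noise.

\subsection{Offline IV Bandit}
A policy $\pi$ maps contexts to actions, and
\[
\subopt(\pi)=\E\big[\max_a h_0(C,a)-h_0(C,\pi(C))\big].
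\]
Policies are evaluated on the training distribution of contexts, so our lower bound does not rely on distribution shift. We denote by $\pi_\theta$ a policy that is greedy for $h_\theta$.

\subsection{Two-Stage IV Regression}
Let $(Th)(c,z)=\E[h(C,A)\mid c,z]$ and $s_0(c,z)=\E[R\mid c,z]$, so that $s_0=Th_0$. DML-IV estimates these two nuisance functions and then minimises an empirical version of
\begin{equation}\label{eq:loss}
\Psi(\theta)=\norm{s_0-Th_\theta}_2^2=\norm{T(h_\theta-h_0)}_2^2 .
\end{equation}
The \textit{measure of ill-posedness} \citep{chenpouzo,dikkala} is the smallest $\nu\ge1$ such that
\[
\norm{h-h_0}_2\le\nu\,\norm{T(h-h_0)}_2\quad\text{for all }h\in\mathcal H .
\]
When $\nu$ is close to $1$, the loss $\Psi$ is everywhere within a factor close to $1$ of the true mean squared error.
\begin{definition}
An \textit{$(\eta,\kappa)$-trial} is a model that satisfies Assumption~\ref{ass:trial} and $\nu^2\le1+\kappa$.
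\end{definition}

\subsection{Efficient Learners}
We regard $\eta$ and $\kappa$ as fixed. An \textit{efficient learner} is a randomised algorithm that can draw observations and evaluate $\phi$ and $s_0$. It runs in time polynomial in $d$, $B$ and the bit length of a context, and returns a policy that can be evaluated in polynomial time. Real numbers can be read to any requested precision. Since $T$ is determined by $\eta$, such a learner has a perfect first stage.

\section{The Computational Limit}

We first show that trials are statistically easy, and that nearby problems are computationally easy. We then present the lower bound and the algorithm that attains it.

\subsection{Tractable Cases}
The loss controls suboptimality as follows. The proofs for this subsection are deferred to Appendix~\ref{app:upper}.
\begin{lemma}\label{lem:regret}
In an $(\eta,\kappa)$-trial with any link, every $h_\theta\in\mathcal H$ satisfies
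\[
\subopt(\pi_\theta)\le2\big(1+\sqrt{\kappa/\eta}\big)\sqrt{\Psi(\theta)}.
\]
\end{lemma}
\begin{proposition}\label{prop:easy}
Consider $N\ge2$ observations from an $(\eta,\kappa)$-trial, and let $\Gamma=B(1+\sqrt{\kappa/\eta})$.
\begin{enumerate}
\item[(a)] With probability $1-\zeta$, every exact minimiser $\hat\theta$ of the empirical version of \eqref{eq:loss} satisfies $\subopt(\pi_{\hat\theta})\lesssim\Gamma\sqrt{(d\ln N+\ln(1/\zeta))/N}$. This remains true if $s_0$ is replaced by the observed outcomes.
\item[(b)] If $\E[\epsilon\mid C,A]=0$, a polynomial-time algorithm has expected suboptimality $\lesssim\Gamma N^{-1/4}$.
\item[(c)] The conclusion of (b) also holds under confounding, if the link is replaced by one whose slopes lie in $[\mu,1]$ for some $\mu>0$ with $\sqrt{\eta\kappa}\le\mu/5$.
\end{enumerate}
\end{proposition}
Part (a) is standard, and part (b) is the argument of \citet{kakade}. If there were only two actions, $s_0$ would determine $h_0$ in each context through a $2\times2$ linear system, and (b) would apply to the resulting labels. Three actions and a link with a flat tail are therefore the first case in which a nearly perfect instrument could be difficult to use.

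\subsection{Hardness with a Strong Instrument}
\begin{theorem}[Lower bound]\label{thm:hard}
There are absolute constants $\eta_0,c_0,c_1>0$ such that the following holds for both the ReLU and the logistic link. Fix a rational $\eta\in(0,\eta_0]$ and any $\kappa\ge c_1\eta$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner achieves
\[
\subopt(\hat\pi)\le c_0\min\{1,\sqrt{\eta\kappa}\}
\]
with probability at least $1/2$ on every $(\eta,\kappa)$-trial. This holds even if there are only $O(d)$ contexts and the learner is given the joint law of $(C,Z,A,R)$.
\end{theorem}
The proof occupies Appendices~\ref{app:code}--\ref{app:trial}, and we describe its idea here. Each context hides one bit, which says whether the non-compliers have the largest or the smallest values of the noise. These are the two extreme cases in the trimming bounds of \citet{lee}, and they generate the same data. Switching the bit raises the reward of action $2$ and lowers that of action $1$ by about $\eta$ times as much. The shared parameter $\theta$ ties the bits together, and we arrange for the only consistent choice to encode an NP witness.

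The difficulty is to keep $\nu$ close to $1$. A parameter that switches a bit makes an error that the instrument cannot see, so every such error must be accompanied by many visible ones. This must hold for all parameters, including those near the truth. To achieve it, we let $\theta$ describe blocks of real weights on a finite set of labels. The true parameter puts weight $1$ on one label of each block.

\begin{lemma}[Informal: rigidity]\label{lem:informal}
For every fixed $k$, an NP-hard search problem can be encoded by linear equations on the blocks so that every bounded real solution has the following property. Call a block \emph{rich} if $k$ wrong labels have at least inverse-polynomial weight in absolute value. Then either half of the blocks are rich, or every block that is not rich is nearly correct.\footnote{See Lemmas~\ref{lem:rigid} and~\ref{lem:signal} for the formal statements.}
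\end{lemma}

A context now selects a block and a random set containing a $1/k$ fraction of its labels. The hidden bit says whether this set contains the true label. Action $2$ responds mildly to the total weight of the set, so its mean squared error is of order $1/k$ on blocks of bounded norm. Action $1$ responds steeply to any non-zero weight, so on a rich block it has an error of order at least $\eta$ with constant probability. For large $k$, the visible errors dominate. The flat tail of the link allows the response to be steep while the true reward changes by only $O(\eta)$.

\subsection{Suboptimality Bounds}
Algorithm~\ref{alg:itt} treats the assigned action as if it had been taken, and allows for the resulting bias. Since $\sigma$ is monotone, each constraint confines a linear function of $\theta$ to an interval, so the programme is convex.

\begin{algorithm}[ht]
\caption{Intention-to-treat fitting}\label{alg:itt}
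\begin{algorithmic}
\STATE {\bfseries Input:} Contexts $c_1,\dots,c_N$, non-compliance rate $\eta$, estimate $\hat s$ of $s_0$
\STATE {\bfseries Output:} The policy $\pi_{\hat\theta}$
\STATE Find $\hat\theta$ with $\abs{\hat\theta}_2\le B$ such that, for all $i\in[N]$ and $z\in\{0,1\}$,
\STATE \qquad $\abs{h_{\hat\theta}(c_i,z)-\hat s(c_i,z)}\le3\eta$ \quad and \quad $h_{\hat\theta}(c_i,2)\le2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $\hat s$ be fixed independently of the sample, with $\sup\abs{\hat s-s_0}\le\eta$. Let $N$ be at least a sufficiently large constant times $(B/\eta)^2(d\ln(B/\eta)+\ln(1/\zeta))$. On every $(\eta,\kappa)$-trial, Algorithm~\ref{alg:itt} runs in polynomial time and, with probability $1-\zeta$,
\[
\Psi(\hat\theta)\le64\eta^2\qquad\text{and}\qquad\subopt(\pi_{\hat\theta})\le\min\{1,\,16(\eta+\sqrt{\eta\kappa})\}.
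\]
\end{theorem}
The proof is deferred to Appendix~\ref{app:upper}. Together, the two theorems give our main conclusion.

\begin{corollary}\label{cor:main}
Let $\eta$ and $\kappa$ be as in Theorem~\ref{thm:hard}, and suppose that $\mathrm{NP}\ne\mathrm{RP}$. Over all $(\eta,\kappa)$-trials:
\begin{enumerate}
\item[(a)] the best suboptimality that an efficient learner can guarantee is $\Theta(\min\{1,\sqrt{\eta\kappa}\})$;
\item[(b)] the best value of $\Psi$ over $\mathcal H$ that can be guaranteed in polynomial time is $\Theta(\eta^2)$, although the minimum is zero;
\item[(c)] no algorithm with running time $\mathrm{poly}(d,B,N)$ guarantees suboptimality $\mathrm{poly}(d,B)\,N^{-a}$ with probability $1/2$, for any $a>0$.
\end{enumerate}
\end{corollary}
In particular, the $N^{-1/2}$ bound of \citet{shao24} has no general polynomial-time counterpart with polynomial constants, whichever first stage, network or optimiser is used.

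\section{Conclusion}
We have determined, up to absolute constants, how well a policy can be learnt in polynomial time from a randomised trial with a small amount of non-compliance and a one-neuron reward. A strong instrument removes the statistical cost of confounding, but a computational cost remains.

Our lower bound is a worst-case statement. In the hard trials, $B$ grows polynomially with $d$, and the degree of the reduction grows as $\eta$ decreases. Future work includes structured feature distributions, and the stronger requirement that ill-posedness be bounded between all pairs of hypotheses. It is also open whether Theorem~\ref{thm:upper} can be matched without a uniformly accurate estimate of $s_0$.

\section*{Impact Statement}
This work is theoretical. It shows that evidence of instrument strength does not certify that a non-linear IV fit has succeeded, so the attained second-stage loss should be examined before a learnt policy is deployed.

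\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Omitted Proofs of the Upper Bounds}\label{app:upper}

For $f=h_\theta-h_0$, write $f_a=f(\cdot,a)$ and $g=(1-\eta)f_1+\eta f_2$, which are functions of the context. By Assumption~\ref{ass:trial}(b),
\begin{equation}\label{eq:norms}
\norm{Tf}_2^2=\frac{\norm{f_0}_2^2+\norm{g}_2^2}{2},\qquad
\norm{f}_2^2-\norm{Tf}_2^2=\frac{\eta(1-\eta)}{2}\norm{f_1-f_2}_2^2=\frac{\eta\,\norm{g-f_2}_2^2}{2(1-\eta)} .
\end{equation}
In an $(\eta,\kappa)$-trial, this gives
\begin{equation}\label{eq:gap}
\norm{f_1-f_2}_2\le2\sqrt{\kappa/\eta}\,\norm{Tf}_2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
In each context, the greedy policy loses at most $\max_af_a-\min_af_a$. This is at most $\abs{f_0-g}+\abs{f_1-f_2}$, because $g$ lies between $f_1$ and $f_2$. Take expectations, and use $\norm{f_0}_2+\norm{g}_2\le2\norm{Tf}_2$ and \eqref{eq:gap}.
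\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
(a) With either label, the excess squared loss of $\theta$ over $\theta_0$ has mean $\Psi(\theta)$, range $O(B^2)$ and variance $O(B^2\Psi(\theta))$. It is also $O(B)$-Lipschitz in $\theta$. Bernstein's inequality and a union bound over a $(B/N)$-net of size $(3N)^d$ give $\Psi(\hat\theta)\lesssim B^2(d\ln N+\ln(1/\zeta))/N$. Now apply Lemma~\ref{lem:regret}.

(b), (c) Suppose that one observation yields a vector $G(\theta)$ of norm at most $5B$ with
\begin{equation}\label{eq:mono}
\ip{\E G(\theta)}{\theta-\theta_0}\ge\Psi(\theta)/4 .
\end{equation}
Take $N$ projected steps along $-G$, with step size $1/(5\sqrt N)$. Telescoping $\abs{\theta_t-\theta_0}_2^2$ gives $N^{-1}\sum_t\E\Psi(\theta_t)\lesssim B^2/\sqrt N$, so a random iterate satisfies the claim by Lemma~\ref{lem:regret}.

It remains to find $G$. Let $\ell_a=\ip{\theta-\theta_0}{\phi(\cdot,a)}$. The link is monotone and $1$-Lipschitz, so $f_a\ell_a\ge f_a^2$. For (b), take $G=(h_\theta(C,A)-R)\phi(C,A)$. The left side of \eqref{eq:mono} is then at least $\norm f_2^2\ge\Psi(\theta)$.

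For (c), take $G=(h_\theta(C,A)-R)\phi(C,Z)$ and let $X^2=\norm{f_0}_2^2+\norm{f_1}_2^2$. By \eqref{eq:gap}, $\norm{g-f_1}_2\le(2\mu/5)\norm{Tf}_2$. Hence $\sqrt2\norm{Tf}_2\le X+(2/5)\norm{Tf}_2$, and so $\norm{Tf}_2\le X$. Since $\norm{\ell_1}_2\le X/\mu$, twice the left side of \eqref{eq:mono} equals
\[
\E[f_0\ell_0+g\ell_1]\ge X^2-\norm{g-f_1}_2\norm{\ell_1}_2\ge3X^2/5\ge\Psi(\theta)/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\abs{h_0(c,z)-s_0(c,z)}\le\eta$. Thus every $\theta$ in the parameter ball within distance $\eta$ of $\theta_0$ is feasible. The feasible set is convex and contains a ball of radius $\eta/2$, so the ellipsoid method finds a point of it in polynomial time.

For a given $\theta$, the contexts that violate a constraint form a union of at most five sets, each defined by an inequality that is affine in $\theta$. These unions form a class of VC dimension $O(d)$. By the $\varepsilon$-net theorem \citep{blumer}, $O((d\ln(1/\varepsilon)+\ln(1/\zeta))/\varepsilon)$ samples meet every member of probability at least $\varepsilon$, with probability $1-\zeta$. We take $\varepsilon=\eta^2/B^2$.

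Where the constraints hold, $\abs{f_0},\abs{f_1}\le5\eta$ and $\abs{f_2}\le2$, so $\abs{Tf}\le7\eta$. Elsewhere, $\abs{Tf}\le B$. Therefore $\Psi(\hat\theta)\le50\eta^2$, and Lemma~\ref{lem:regret} completes the proof.
\end{proof}

\section{A Unique Solution inside a Real Code}\label{app:code}

We reduce from \textsc{Exact Cover} \citep{karp}: given a $0/1$ matrix $E$ with $n$ columns, decide whether $Ex=\one$ for some $x\in\{0,1\}^n$. By adding zero columns, we may assume that $E$ has at most $n$ rows and that $n$ exceeds any given constant. Let $m$ be the smallest power of $4$ with $m\ge n^{10}$.

\begin{lemma}[A real code]\label{lem:code}
There is an absolute constant $\alpha\in(0,1)$ and a randomised polynomial-time construction of a $0/1$ matrix $M$ with $m$ columns such that $My$ takes at most $2^{m/2}$ values on $\{0,1\}^m$ and, with probability $1-o(1)$,
\begin{equation}\label{eq:nsp}
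\abs{u_J}_1\le\abs{u}_1/3\quad\text{for all }u\in\R^m\text{ with }Mu=0\text{ and all }J\subseteq[m]\text{ with }\abs J\le\alpha m .
\end{equation}
\end{lemma}
\begin{proof}
Take $m'=\lceil\beta m\rceil$ rows, and place $16$ ones at distinct random positions in each column. The vector $My$ takes at most $\binom{16m+m'}{m'}$ values, which is at most $2^{m/2}$ for a small absolute $\beta$.

If $j$ columns meet fewer than $14j$ rows, then at least $2j$ of their $16j$ ones fall in a row already used. The probability that some $j$ columns do so is at most
\[
\binom mj2^{16j}(16j/m')^{2j}\le(cj/m)^j
\]
for an absolute $c$. The sum over $j\le2\alpha m$ is $o(1)$ if $\alpha$ is small.

We now use the null space property of expanders (\citealp{berinde}; \citealp[Theorem 13.11]{foucart}). It states that, if each column has $D$ ones and every $j\le2s$ columns meet at least $(1-\varepsilon)Dj$ rows, with $\varepsilon<1/6$, then $\abs{u_J}_1\le\frac{2\varepsilon}{1-2\varepsilon}\abs u_1$ whenever $Mu=0$ and $\abs J\le s$. Taking $\varepsilon=1/8$ gives \eqref{eq:nsp}.
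\end{proof}

Fix $M$. Draw $y^0$ uniformly from $\{0,1\}^m$ and put $b=My^0$. Independently, draw uniformly random disjoint sets $I_1,\dots,I_n\subseteq[m]$ of size $n^3$, and define $(\Sigma y)_j=\sum_{i\in I_j}y_i$. The next proof uses the pinning argument of \citet{montanari} and \citet{raghavendra}.

\begin{lemma}[Embedding]\label{lem:embed}
For each fixed $x\in\{0,1\}^n$, with probability at least $1/5-o(1)$ there is $y\in\{0,1\}^m$ with $My=b$ and $\Sigma y=\Sigma y^0+x$.
\end{lemma}
\begin{proof}
Let $\rho$ be a uniformly random permutation of $[m]$. For $0\le j<m$, let $H_j$ be the conditional entropy, in bits, of $y^0_{\rho(j+1)}$ given $\rho$, $b$ and $y^0_{\rho(1)},\dots,y^0_{\rho(j)}$. The $H_j$ lie in $[0,1]$ and are non-increasing, by symmetry and because conditioning reduces entropy. Their sum is the entropy of $y^0$ given $b$, which is at least $m/2$. Hence $H_j\ge1/3$ for $j\le m/4$.

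Let $l=n^4$. By the pigeonhole principle, some $j_0\le m/4$ has $H_{j_0}-H_{j_0+l}\le8l/m$. We realise $I_1,\dots,I_n$ as consecutive segments of $I=(\rho(j_0+1),\dots,\rho(j_0+l))$, which does not change their distribution. Let $\mathcal F$ consist of $b$, the indices $\rho(1),\dots,\rho(j_0)$ and the values of $y^0$ at these indices. Let $P$ be the law of $y^0_I$ given $(\mathcal F,I)$, and let $P^\otimes$ be the product of its marginals. The chain rule gives
\[
\E\,\mathrm{KL}(P\,\|\,P^\otimes)=\sum_{j=0}^{l-1}(H_{j_0}-H_{j_0+j})\le8l^2/m=o(1).
\]
By Pinsker's inequality, $\E\,\mathrm{TV}(P,P^\otimes)=o(1)$.

Given the realised $\mathcal F$, consider the average entropy of the remaining coordinates. Its mean is $H_{j_0}\ge1/3$, so it is at least $1/6$ with probability at least $1/5$. On this event, at least a $1/11$ fraction of these coordinates have entropy at least $1/12$. By Hoeffding's inequality for sampling without replacement, every $I_j$ then contains $n^3/20$ of them with probability $1-o(1)$.

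When this happens, under $P^\otimes$ the entries of $\Sigma y$ are independent, and each is a sum of independent Bernoulli variables with variance $\gtrsim n^3$. Such a sum is unimodal with largest atom $O(n^{-3/2})$, so a unit shift changes its law by $O(n^{-3/2})$ in total variation. A shift by $x$ therefore changes the law of $\Sigma y$ by $O(n^{-1/2})$.

Finally, the set $\{\Sigma y:y\in\{0,1\}^m,\ My=b\}$ is determined by $(\mathcal F,I)$ and always contains $\Sigma y^0$. It thus contains $\Sigma y^0+x$ with conditional probability at least $1-2\,\mathrm{TV}(P,P^\otimes)-O(n^{-1/2})$. Averaging proves the lemma.
\end{proof}

Draw $\omega$ uniformly from $[2m]^m$ and $\omega_0$ uniformly from $\{0,\dots,2m^2\}$. With $x(y)=\Sigma(y-y^0)$, define
\[
F(y)=\sum_{j=1}^nx_j(y)(x_j(y)-1)+\abs{Ex(y)-\one}_2^2+(\ip{\omega}{y}-\omega_0)^2 .
\]
The \textit{constraints} are $F$ and the entries of $My-b$. They are integer polynomials of degree at most $2$, and the absolute values of the coefficients of each sum to at most $m^5$. A \textit{solution} is a common zero in $\{0,1\}^m$. Every term of $F$ is non-negative on $\{0,1\}^m$, so a solution $y$ gives an exact cover $x(y)$.

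We call the system \textit{good} if \eqref{eq:nsp} holds and there is exactly one solution, denoted by $y^*$.

\begin{lemma}\label{lem:good}
If $E$ has an exact cover, the system is good with probability $\gtrsim m^{-2}$. In a good system, $y^*$ can be computed in polynomial time from any $\hat y\in\{0,1\}^m$ that differs from it in at most $\alpha m$ places.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:code} and~\ref{lem:embed}, with probability at least $1/5-o(1)$, \eqref{eq:nsp} holds and there are Boolean $y$ with $My=b$ for which $x(y)$ is an exact cover. The isolation lemma \citep{mulmuley} states that a non-empty subset of $\{0,1\}^m$ has a unique minimiser of $\ip\omega y$ with probability at least $1/2$. The minimum equals $\omega_0$ with probability $1/(2m^2+1)$. This proves the first claim.

For the second, minimise $\abs{y-\hat y}_1$ over real $y$ with $My=b$, which is a linear programme. Let $J$ be the set of errors in $\hat y$. If $u=y-y^*\neq0$, then \eqref{eq:nsp} gives
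\[
\abs{y-\hat y}_1\ge\abs{y^*-\hat y}_1-\abs{u_J}_1+\abs{u_{J^c}}_1>\abs{y^*-\hat y}_1 .
\]
So $y^*$ is the unique optimum.
\end{proof}

\section{Rigidity}\label{app:rigid}

Fix an integer $k\ge4$, and put $t=6k(k+1)$ and $r=t\lceil(2/\alpha)^t\rceil$. We take $m$ sufficiently large in terms of $k$.

Let $\mathcal L$ be the space of linear functionals $L$ on the real functions of degree at most $r$ on $\{0,1\}^m$ such that
\[
L(Gq)=0\quad\text{for every constraint $G$ and every $q$ of degree at most $r-2$.}
\]
A \textit{block} is a tuple $S\in[m]^r$, and a \textit{label} is a string $v\in\{0,1\}^r$. Its \textit{weight} is $p_S(v)=L(\one\{y_S=v\})$, which may be negative. The weights of each block sum to $L(1)$. With $i$ and $S$ uniformly distributed, we set
\[
\abs L^2=L(1)^2+\E_iL(y_i)^2+\E_S\abs{p_S}_2^2 .
\]
In this appendix, the system is good. Evaluation at $y^*$ is then an element $L^*\in\mathcal L$, with $\abs{L^*}^2\le3$. A label of $S$ is \textit{wrong} if it differs from $y^*_S$. A \textit{literal} is a function $y_i$ or $1-y_i$. A \textit{wrong subcube of order $j$} is a product of at most $j$ literals that vanishes at $y^*$.

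We first show that a wrong subcube of non-zero weight can always be split.

\begin{lemma}[Splitting]\label{lem:split}
Let $L\in\mathcal L$, let $\chi$ be a wrong subcube of order $r-2$ with $L(\chi)\ne0$, and let $\gamma=m^{-6}$. There are $i,j\in[m]$ such that at least two of the four numbers $L(\chi\one\{y_i=a,y_j=a'\})$, for $a,a'\in\{0,1\}$, have absolute value at least $\gamma\abs{L(\chi)}$.
\end{lemma}
\begin{proof}
Suppose not, and let $L'(q)=L(\chi q)/L(\chi)$. For each pair $(i,j)$, the four numbers $L'(\one\{y_i=a,y_j=a'\})$ sum to $1$, and all but one are smaller than $\gamma$ in absolute value. If $(a,a')$ is the exception, then $L'(y_i)$, $L'(y_j)$ and $L'(y_iy_j)$ are within $3\gamma$ of $a$, $a'$ and $aa'$ respectively.

Let $z_i$ be the integer nearest to $L'(y_i)$. It follows that $z\in\{0,1\}^m$, and that $L'$ is within $3\gamma$ of evaluation at $z$ on every monomial of degree at most $2$. Each constraint $G$ has $L'(G)=0$, so $\abs{G(z)}\le3\gamma m^5<1$. As $G(z)$ is an integer, it is zero. Hence $z=y^*$.

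However, some literal in $\chi$ vanishes at $y^*$. Its value under $L'$ is $1$, so it equals $1$ at $z$. This is a contradiction.
\end{proof}

The next lemma lets us replace specially chosen coordinates by random ones.

\begin{lemma}[Spreading]\label{lem:spread}
Let $\Lambda$ be a linear functional on affine functions that vanishes on the entries of $My-b$. Let $\Lambda_{\max}$ be its largest absolute value on a literal. A uniformly random literal $\ell$ satisfies $\abs{\Lambda(\ell)}\ge\Lambda_{\max}/(4m)$ with probability at least $\alpha/2$.
\end{lemma}
\begin{proof}
Let $u_i=\Lambda(y_i-y_i^*)$, so that $Mu=0$. The literal of coordinate $i$ that vanishes at $y^*$ has absolute value $\abs{u_i}$ under $\Lambda$. The two literals of a coordinate sum to $1$, so $\Lambda_{\max}\le\abs{\Lambda(1)}+\abs u_\infty$.

If $\abs{\Lambda(1)}\ge\abs u_\infty$, one literal of each coordinate has absolute value at least $\abs{\Lambda(1)}/2\ge\Lambda_{\max}/4$. Otherwise $\abs u_1>\Lambda_{\max}/2$. The coordinates with $\abs{u_i}\ge\abs u_1/(2m)$ carry at least half of $\abs u_1$, so by \eqref{eq:nsp} there are more than $\alpha m$ of them.
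\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
There is an integer $c(k)\ge2$ such that the following holds with $K=m^{c(k)}$. Call a block \emph{rich} if at least $k$ wrong labels have $\abs{p_S(v)}\ge2/K$. If $L\in\mathcal L$, $\abs L\le4$, and some wrong subcube $\chi$ of order $k$ has $\abs{L(\chi)}\ge1/(2m)$, then at least half of the blocks are rich.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:split} to $\chi$, set one of the two heavy parts aside, and split the other again. After $k$ splits we have subcubes $\chi_1,\dots,\chi_{k+1}$ with disjoint supports and $\abs{L(\chi_a)}\ge\gamma^k/(2m)$. By repeating literals, we write each as a product of exactly $3k$ literals.

Consider the following function of $t=2\cdot3k(k+1)$ affine functions:
\[
\Phi\big((\ell_{a,j}),(\ell'_{a,j})\big)=\det\Big[L\Big(\prod_{j=1}^{3k}\ell_{a,j}\prod_{j=1}^{3k}\ell'_{a',j}\Big)\Big]_{a,a'\in[k+1]} .
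\]
Each argument occurs in a single row or column, so $\Phi$ is linear in each argument. It vanishes when an argument is an entry of $My-b$, since $6k-1\le r-2$.

When both families of arguments are the literals of the $\chi_a$, the matrix is diagonal, and $\abs\Phi\ge(\gamma^k/(2m))^{k+1}$. We now replace the arguments one at a time by independent uniformly random literals. By Lemma~\ref{lem:spread}, with probability at least $(\alpha/2)^t$,
\begin{equation}\label{eq:det}
\abs\Phi\ge(4m)^{-t}(\gamma^k/(2m))^{k+1}.
\end{equation}
A random block consists of $r/t\ge(2/\alpha)^t$ independent $t$-tuples of coordinates. With probability at least $1-1/e$, one of them therefore carries literals that satisfy \eqref{eq:det}.

For such a block $S$, the matrix in $\Phi$ equals $X\,\mathrm{diag}(p_S)\,Y^\top$, where $X$ and $Y$ are $0/1$ matrices of size $(k+1)\times2^r$. Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the absolute weights of $S$. The bound $\abs L\le4$ gives $p_{(1)}\le4m^{r/2}$. By the Cauchy--Binet formula,
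\[
\abs\Phi\le\binom{2^r}{k+1}\big((k+1)!\big)^2\,(4m^{r/2})^k\,p_{(k+1)} .
\]
Together with \eqref{eq:det}, this gives $p_{(k+1)}\ge2m^{-c(k)}$ for a suitable $c(k)$. At most one of the $k+1$ heaviest labels is the true one, so $S$ is rich.
\end{proof}

We now put this in the form that a neuron can measure. For $L(1)=1$, let $\delta_S$ be the difference between the weights of $S$ under $L$ and under $L^*$, and let $e_i=L(y_i)-y^*_i$. The entries of $\delta_S$ sum to zero. We write $p_S(U)$ and $\delta_S(U)$ for sums over a set $U$ of labels. When $U$ contains each label independently with probability $1/k$, we define
\[
w_S=\E_U\big[\one\{y^*_S\notin U\}\min\{1,K\abs{p_S(U)}\}^2\big],\qquad w=\E_Sw_S .
\]

\begin{lemma}\label{lem:signal}
If $L\in\mathcal L$, $L(1)=1$ and $\abs L\le4$, then $\E_S\min\{1,\abs{\delta_S}_2^2\}\le8w$ and $\E_ie_i^2\le272w$.
\end{lemma}
\begin{proof}
We begin with two bounds on $w_S$. Suppose that $S$ is rich, and condition on $y_S^*\notin U$. Generate $U$ by marking each wrong label with probability $2/k$ and then keeping each marked label with probability $1/2$. With probability at least $1-e^{-2}$, some label of absolute weight at least $2/K$ is marked. Its final coin changes $p_S(U)$ by at least $2/K$, so $\abs{p_S(U)}\ge1/K$ with conditional probability at least $1/2$. Hence
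\begin{equation}\label{eq:richsignal}
w_S\ge(1-1/k)(1-e^{-2})/2\ge1/4\quad\text{for rich }S .
\end{equation}
For any $S$, let $d_S$ be the largest absolute weight of a wrong label, so that $\abs{\delta_S}_1\le2^{r+1}d_S$. With probability at least $k^{-2^r}\ge1/m$, the set $U$ consists of that label alone. As $K\ge m^2$ and $m$ is large,
\begin{equation}\label{eq:smallsignal}
w_S\ge m^{-1}\min\{1,Kd_S\}^2\ge\min\{1/m,\abs{\delta_S}_1^2\}.
\end{equation}

\emph{Case 1: some wrong subcube $\chi$ of order $k$ has $\abs{L(\chi)}\ge1/(2m)$.} Lemma~\ref{lem:rigid} and \eqref{eq:richsignal} give $w\ge1/8$. Both claims follow, since $\E_ie_i^2\le2(16+1)=34$.

\emph{Case 2: there is no such subcube.} Considering single literals gives $\abs{e_i}<1/(2m)$ for all $i$. If $i$ is the first entry of $S$, then also $\abs{e_i}\le\abs{\delta_S}_1$. So $e_i^2\le w_S$ by \eqref{eq:smallsignal}, and the second claim follows.

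For the first claim, let $S$ be a block that is not rich, and suppose that a wrong label $v$ has $\abs{p_S(v)}\ge1/m$. For the true label, and for each other wrong label of absolute weight at least $2/K$, choose a position at which it differs from $v$. Fixing these at most $k$ positions to their values in $v$ gives a wrong subcube $\chi$ with
\[
\abs{L(\chi)}\ge1/m-2^{r+1}/K\ge1/(2m),
\]
which is excluded. Thus $d_S<1/m$, and so $\abs{\delta_S}_1^2\le1/m$. By \eqref{eq:smallsignal}, $w_S\ge\abs{\delta_S}_2^2$. Rich blocks are covered by \eqref{eq:richsignal}.
\end{proof}

\section{The Hard Trial}\label{app:trial}

\subsection{Construction}
Both links are non-decreasing and $1$-Lipschitz, and they have the following properties.
\begin{enumerate}
\item[(L1)] $\sigma^{-1}$ is $6$-Lipschitz on $[1/4,3/4]$, and $\sigma(-x)\le e^{-x}$ for $x\ge0$.
\item[(L2)] If $\sigma(x_0)=\eta/2$, then $\abs{\sigma(x_0+x)-\sigma(x_0)}\ge(\eta/12)\min\{1,\abs x\}$.
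\item[(L3)] If $\sigma(x_0)\in[1/4,3/8]$, then $\abs{\sigma(\lambda x_0)-\sigma(x_0)}\gtrsim\min\{1,\abs{\lambda-1}\}$.
\item[(L4)] If $\abs{\lambda-1}\le1/2$, then $\abs{\sigma(\lambda x)-\sigma(x)}\le\abs{\lambda-1}\max\{1,\sigma(x)\}$.
\end{enumerate}
These are immediate for the ReLU. For the logistic link, (L1) uses $\sigma'=\sigma(1-\sigma)$, (L2) uses $\abs{(\ln\sigma')'}\le1$, (L3) uses $1/2\le\abs{x_0}\le\ln3$, and (L4) uses $\abs{x\sigma'(x)}\le1/e$.

Fix rationals $\eta\in(0,1/4]$ and $\tau\in(0,1/8]$. Choose an integer $Q\ge1$ such that $W=8(Q+1)$ satisfies $We^{-Q}\le\eta^2$. We use Appendix~\ref{app:rigid} with $k=\lceil W^2/\eta^2\rceil$.

\noindent\textbf{Contexts.}
There are three equally likely types of context, listed below. Each context $c$ has a Boolean function $q_c$ and two numbers $t_0>t_1$. The block $S$ and the index $i$ are uniform. The set $U$ contains each label independently, with probability $1/k$ for the sparse type and $1/2$ for the dense type. We call these first two types \textit{checking} contexts.
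\begin{center}
\begin{tabular}{lllll}
\toprule
Type & Context & $q_c(y)$ & $t_0$ & $t_1$\\
\midrule
sparse & $(S,U)$ & $\one\{y_S\in U\}$ & $\sigma^{-1}(\eta/2)$ & $t_0-K$\\
dense & $(S,U)$ & $\one\{y_S\in U\}$ & $-Q$ & $-Q-1$\\
decision & $i$ & $y_i$ & $\sigma^{-1}\big(\frac18+\frac{2\tau\eta}{1-\eta}\big)$ & $\sigma^{-1}(\frac18)$\\
\bottomrule
\end{tabular}
\end{center}
In each context, let
\[
\Delta=\sigma(t_0)-\sigma(t_1)\in[0,\eta/2],\qquad u_0=\sigma^{-1}(\tfrac14),\qquad u_1=\sigma^{-1}\big(\tfrac14+\tfrac{1-\eta}{\eta}\Delta\big).
\]
By (L1), for the three types respectively,
\begin{equation}\label{eq:slopes}
u_1-u_0\le3,\qquad u_1-u_0\le6\eta/W,\qquad u_1-u_0\le12\tau .
\end{equation}

\noindent\textbf{Hypotheses.}
For $L\in\mathcal L$ with $\abs L\le2$, define
\begin{align*}
h_L(c,0)&=\sigma\big(\sigma^{-1}(\tfrac14+\tau)L(1)\big),\\
h_L(c,1)&=\sigma\big(t_0L(1)+(t_1-t_0)L(q_c)\big),\\
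h_L(c,2)&=\sigma\big(u_0L(1)+(u_1-u_0)L(q_c)\big).
\end{align*}
This is a class of the form $\mathcal H$. Indeed, the map
\[
L\mapsto\big(L(1),\ (m^{-1/2}L(y_i))_i,\ (m^{-r/2}p_S(v))_{S,v}\big)
\]
is an isometry from $\mathcal L$ onto a rational subspace of $\R^d$, where $d=1+m+(2m)^r$. The orthogonal projection onto this subspace can be computed by Gaussian elimination. Each argument of $\sigma$ above is a linear form in these coordinates, and we take the projection of its coefficient vector as $\phi(c,a)$. The ball of radius $2$ in $\R^d$ then generates exactly the functions $h_L$.

The features have polynomially bounded norm, so rescaling gives $\abs\phi_2\le1$ and a polynomially bounded $B$. There are $O(d)$ contexts, and all numbers can be computed to any precision in polynomial time without knowing $y^*$.

\noindent\textbf{Data.}
Suppose that the system is good. Let $h_0=h_{L^*}$, and let $\beta_c=q_c(y^*)$ be the hidden bit of context $c$. Then
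\[
h_0(c,0)=\tfrac14+\tau,\qquad h_0(c,1)=\sigma(t_0)-\beta_c\Delta,\qquad h_0(c,2)=\tfrac14+\beta_c\tfrac{1-\eta}\eta\Delta .
\]
Draw $C$, a fair coin $Z$ and a confounder $\xi\sim\mathrm{Unif}[-\frac12,\frac12]$ independently, and set $\epsilon=(\Delta/\eta)\xi$. If $Z=0$, then $A=0$. If $Z=1$, then $A=2$ when $(1-2\beta_C)\xi>\frac12-\eta$, and $A=1$ otherwise. Assumption~\ref{ass:trial} holds by construction.

\begin{lemma}[The law of the data is public]\label{lem:public}
The law of $(C,Z,A,R)$ does not depend on the bits $\beta_c$.
\end{lemma}
\begin{proof}
This is clear for $(C,Z,A)$, and for $R$ when $A=0$. When $A=1$, we have $R=\sigma(t_0)+(\Delta/\eta)(\xi-\beta_C\eta)$. For either value of the bit, $\xi-\beta_C\eta$ is conditionally uniform on $[-\frac12,\frac12-\eta]$. When $A=2$, we have $R=\frac14+(\Delta/\eta)(\xi+\beta_C(1-\eta))$. For either value of the bit, $\xi+\beta_C(1-\eta)$ is conditionally uniform on $[\frac12-\eta,\frac12]$.
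\end{proof}

\subsection{Ill-Posedness}

\begin{lemma}\label{lem:nu}
There are absolute constants $\eta_0,c_2>0$ such that, if $\eta\le\eta_0$ and the system is good, then $\nu^2\le1+c_2(\eta+\tau^2/\eta)$.
\end{lemma}
\begin{proof}
Let $f=h_L-h_0$, with $f_a$ and $g$ as in Appendix~\ref{app:upper}. We write $\norm\cdot_\chk$ and $\norm\cdot_\dec$ for the $L^2$ norms of the restrictions to checking and decision contexts, so that $\norm\cdot_2^2=\norm\cdot_\chk^2+\norm\cdot_\dec^2$.

\emph{Step 1: normalised functionals.} Suppose that $L(1)=1$ and $\abs L\le4$, with $h_L$ defined by the same formulae. We show that
\begin{equation}\label{eq:step1}
\norm{f_2}_\chk\lesssim\norm{f_1}_\chk,\qquad\norm{f_2}_\dec\lesssim(\tau/\eta)\norm{f_1}_\chk .
\end{equation}
In a sparse context with $y_S^*\notin U$, we have $f_1=\sigma(t_0-Kp_S(U))-\sigma(t_0)$. Property (L2) gives
\begin{equation}\label{eq:visible}
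\eta^2w\lesssim\norm{f_1}_\chk^2 .
\end{equation}
In decision context $i$, \eqref{eq:slopes} gives $\abs{f_2}\le12\tau\abs{e_i}$. The second bound in \eqref{eq:step1} now follows from Lemma~\ref{lem:signal} and \eqref{eq:visible}.

In a checking context, $\abs{f_2}\le(u_1-u_0)\abs{\delta_S(U)}$. The entries of $\delta_S$ sum to zero, so $\delta_S(U)$ has mean zero. Its variance is at most $\abs{\delta_S}_2^2/k$ for the sparse type and equals $\abs{\delta_S}_2^2/4$ for the dense type. By \eqref{eq:slopes} and the choice of $k$, both types satisfy
\begin{equation}\label{eq:rare}
\E_Uf_2^2\le9(\eta/W)^2\abs{\delta_S}_2^2 .
\end{equation}
If $\abs{\delta_S}_2\le W$, this is at most $9\eta^2\min\{1,\abs{\delta_S}_2^2\}$. By Lemma~\ref{lem:signal} and \eqref{eq:visible}, such blocks contribute $\lesssim\norm{f_1}_\chk^2$ to $\norm{f_2}_\chk^2$.

If $\abs{\delta_S}_2>W$, we use the dense contexts of the same block. There $2\delta_S(U)$ is a Rademacher sum with coefficients $\delta_S$, and its fourth moment is at most $3\abs{\delta_S}_2^4$. By symmetry and the Paley--Zygmund inequality, $\delta_S(U)\le-\abs{\delta_S}_2/4$ with probability at least $3/32$. On this event, the argument of $\sigma$ in $h_L(c,1)$ is
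\[
-Q-\beta_c-\delta_S(U)\ge\abs{\delta_S}_2/8,
\]
while $h_0(c,1)\le\sigma(-Q)$. For the ReLU, this gives $f_1\ge\abs{\delta_S}_2/8$, which we compare with \eqref{eq:rare}. For the logistic link, it gives $f_1\ge1/4$, while $\abs{f_2}\le1$ always. For either link and either checking type, $\E_Uf_2^2$ is therefore at most an absolute constant times the mean of $f_1^2$ over the dense contexts of $S$. This proves \eqref{eq:step1}.

\emph{Step 2: all functionals.} Let $\abs L\le2$, $\lambda=L(1)$ and $D=\norm{f_0}_2+\norm{f_1}_\chk$. We show that
\begin{equation}\label{eq:step2}
\norm{f_2}_\chk\lesssim D,\qquad\norm{f_2}_2\lesssim(1+\tau/\eta)D .
\end{equation}
By (L3), $\min\{1,\abs{\lambda-1}\}\lesssim\norm{f_0}_2\le D$.

Suppose that $\abs{\lambda-1}>1/2$, so that $D\gtrsim1$. We have $\abs{f_2}\lesssim1+\abs{L(q_c)}$. Since $\E_Up_S(U)^2\le\lambda^2+\abs{p_S}_2^2$, we also have $\E L(q_C)^2\le\abs L^2\le4$. Hence $\norm{f_2}_2\lesssim1\lesssim D$.

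Suppose instead that $\abs{\lambda-1}\le1/2$. Step 1 applies to $L/\lambda$, whose error we denote by $f'$. By (L4), $\abs{f-f'}\le\abs{\lambda-1}(1+\abs{f'})$ pointwise. Hence
\[
\abs{f}\le\tfrac32\abs{f'}+\abs{\lambda-1},\qquad\abs{f'}\le2\abs f+2\abs{\lambda-1}.
\]
The second inequality gives $\norm{f'_1}_\chk\lesssim D$. The first, together with \eqref{eq:step1} for $f'$, then gives \eqref{eq:step2}.

\emph{Step 3: conclusion.} By the first bound in \eqref{eq:step2}, if $\eta_0$ is a small enough absolute constant, then
\[
2\norm{Tf}_2\ge\norm{f_0}_2+\norm g_\chk\ge(1-\eta)D-\eta\norm{f_2}_\chk\ge D/2 .
\]
The second bound then gives $\norm{g-f_2}_2\lesssim(1+\tau/\eta)\norm{Tf}_2$. By \eqref{eq:norms},
\[
\norm f_2^2-\norm{Tf}_2^2\lesssim(\eta+\tau^2/\eta)\norm{Tf}_2^2.\qedhere
\]
\end{proof}

\subsection{Suboptimality}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $c_1=2c_2$ and $\tau_*=\min\{1/8,\sqrt{\eta\kappa/(2c_2)}\}$, and fix a rational $\tau\in[\tau_*/2,\tau_*]$. By Lemma~\ref{lem:nu}, every good system defines an $(\eta,\kappa)$-trial. Choose the absolute constant $c_0$ so that $c_0\min\{1,\sqrt{\eta\kappa}\}\le\alpha\tau/3$.

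Suppose that a learner with the stated guarantee exists. Given $E$, draw a system as in Appendix~\ref{app:code}. Construct the features, and the law of the data with all bits $\beta_c$ set to zero. This takes polynomial time, because $k$ and $r$ depend only on $\eta$. If the system is good, Lemma~\ref{lem:public} shows that this is exactly the law of the trial. We can therefore supply the law, samples from it and $s_0$ to the learner. We run the learner and its policy within their polynomial time bounds, and set $\hat y_i=1$ if and only if $\hat\pi$ chooses action $2$ in decision context $i$.

In that context, action $0$ has reward $\frac14+\tau$, action $2$ has reward $\frac14+2\tau y_i^*$, and action $1$ has reward at most $\frac14$. Each $i$ with $\hat y_i\ne y_i^*$ thus adds at least $\tau/(3m)$ to the suboptimality. If the learner succeeds, there are at most $\alpha m$ such indices, and Lemma~\ref{lem:good} recovers $y^*$.

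We accept only if the decoded vector $y$ gives an exact cover $x(y)$, which we check directly. An instance with no exact cover is never accepted, and one with an exact cover is accepted with probability $\gtrsim m^{-2}$. Repeating $O(m^2)$ times places \textsc{Exact Cover} in $\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (a) combines Theorems~\ref{thm:hard} and~\ref{thm:upper}, since $\eta\lesssim\sqrt{\eta\kappa}$. In (b), the upper bound is Theorem~\ref{thm:upper}. For the lower bound, restrict to $(\eta,c_1\eta)$-trials, on which Lemma~\ref{lem:regret} gives $\subopt(\pi_\theta)\lesssim\sqrt{\Psi(\theta)}$. A loss below a small constant times $\eta^2$ would then contradict Theorem~\ref{thm:hard}. For (c), a polynomially large $N$ would bring the suboptimality below the constant in Theorem~\ref{thm:hard}.
\end{proof}

\end{document}
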